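# Deterministic Gauss–Rice Networks: A Limit Theorem for the Balanced State and the Firing Rate Distribution at Low Rates

Claude

*Autonomous unpublished manuscript*

**The theory of the balanced state attributes irregular and heterogeneous cortical firing to fluctuations that a network generates itself. For deterministic spiking networks, this theory has rested on formal mean-field arguments. We prove a limit theorem for sparse random networks of Gauss–Rice neurons with synapses of order $1/\sqrt K$, one or several populations, and mixed receptor types. We assume a positive but vanishing delay, Gaussian initial data near balance, a stability condition, and a network size that grows superexponentially in the in-degree $K$. The membrane potentials then converge to independent, self-consistent Gaussian processes on every finite interval on which these exist. At sufficiently low rates, with threshold spread at most of the order of the voltage fluctuations, the limit exists for all times and becomes stationary. The time-averaged rates have the distribution proposed by Schmidt, Hiemeyer and Wolf, but with different parameters. For one inhibitory population with heterogeneous thresholds, their Poisson approximation overestimates the second moment of the rates by an explicit factor that persists as the mean rate tends to zero.**

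## I. Introduction

Cortical neurons fire irregularly, and their rates are broadly distributed [1]. Van Vreeswijk and Sompolinsky explained both observations by one mechanism [2]. When each neuron receives $K$ inputs of size $1/\sqrt K$, feedback cancels the large mean input. What remains are temporal fluctuations and static differences between cells, both of order one and both produced by the network. Schmidt, Hiemeyer and Wolf [3] applied this picture to Gauss–Rice neurons, which fire at threshold crossings and have no reset [4,5]. They obtained the firing rate distribution in closed form.

Their calculation assumes that the network reaches a stationary asynchronous state and that the summed input is Poissonian. The second assumption generally fails for sums of independent spike trains [6]. Dynamical mean-field theories avoid it by treating the autocorrelation self-consistently [7,8], but they still assume the asynchronous state. Rigorous results concern systems with an external source of noise. These include diffusions with centered random couplings [9,10] and all-to-all balanced networks with Poisson or Brownian noise [11,12]. Quiñinao and Touboul [13] pose convergence to balance as a general conjecture and prove a one-dimensional instance. To our knowledge, neither the self-generated Gaussian fluctuations nor the resulting rate distribution has been derived from the equations of a deterministic spiking network.

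Here we give such a derivation for the model of [3], with an added delay of at most $1/K$. The initial data are Gaussian and near balance, and the graph is very sparse. Theorem 1 proves convergence to the balanced state as long as the limiting equations have a stable solution. Theorem 2 shows that at low rates, under an explicit stability condition, they have one for all times, and it identifies the distribution of time-averaged rates. Theorem 3 computes the error of the Poisson approximation in this regime.

Two features of the Gauss–Rice neuron make the proof possible. Its population rate responds instantly to the slope of the mean voltage [14], which can stabilize feedback of gain $\sqrt K$. Also, as we show, second moments of its input control all moments of its spike count below the third. This permits a central limit theorem for inputs that are themselves outputs of the network.

## II. Methods

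### A. Network topology and setup

There are finitely many populations of $N$ neurons each. Neuron $j$ of population $l$ projects to neuron $i\ne j$, written $A_{ij}=1$, independently with probability $\kappa_lK/N$. For $i$ in population $k$,

$$
\tau_M\dot V_i=-V_i+\sqrt K I_k^{\rm ext}+\sum_{l,p}I_i^{lp},\qquad
\tau_{lp}\dot I_i^{lp}=-I_i^{lp}+\frac{r_{lp}J_{kl}}{\sqrt K}\sum_{j\in l}A_{ij}S_j(t-d).\tag{1}
$$

The index $p$ labels finitely many receptor types, with fractions $r_{lp}>0$ and $\sum_pr_{lp}=1$. The weights $J_{kl}$ carry their signs. The spike train $S_i$ has a unit mass at each time $t>0$ at which $x_i=V_i-\Psi_i$ reaches zero from below, where $\Psi_i$ is the threshold.

Between input spikes, $x_i$ is a real exponential polynomial of fixed order, so it fires a bounded number of times. Hence (1) is solved uniquely in steps of length $d$.

We assume that the matrix $J$ is invertible and that the balance equations

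$$
I_k^{\rm ext}+\sum_l\kappa_lJ_{kl}\bar\nu_l=0
$$

have a solution with all $\bar\nu_l>0$. Write $I_i^{lp}(0)=\sqrt K\kappa_lJ_{kl}r_{lp}\bar\nu_l+\iota_i^{lp}$. The vectors $(V_i(0),(\iota_i^{lp})_{l,p})$ are Gaussian with nonsingular covariance. The thresholds are Gaussian with variance $\alpha_{0,k}^2\ge0$. These vectors, the thresholds and the graph are independent, and the Gaussian laws depend only on the population. There is no other randomness. We study the limit

$$
K\to\infty,\qquad 0<d\le 1/K,\qquad d\,\ln N/\ln K\to\infty.\tag{2}
$$

This covers the customary order in which $N\to\infty$ before $K\to\infty$.

Let $h_l$ be the postsynaptic potential, that is, the causal convolution of $\tau_M^{-1}e^{-t/\tau_M}$ with $\sum_pr_{lp}\tau_{lp}^{-1}e^{-t/\tau_{lp}}$. Then $\int h_l=1$, $h_l(0)=0$ and $b_l:=\dot h_l(0+)>0$. Derivatives of $h_l$ are taken on $(0,\infty)$. Integrating (1) gives

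$$
x_i(t)=U_i(t)+\sum_lJ_{kl}\Big[\frac1{\sqrt K}\sum_{j\in l}A_{ij}(h_l*S_j)(t-d)-\sqrt K\kappa_l\bar\nu_l\int_0^th_l\Big].
$$

Here $U_i$ is the free decay of the initial data $(V_i(0),\iota_i)$, minus the threshold. It is a smooth Gaussian process with mean $\mu_k$ and covariance $C_k^U$, and $C_k^U$ tends to $\alpha_{0,k}^2$ at large times. We can split off independent, nondegenerate, centered Gaussian parts $\xi$ of the initial voltage and $\eta$ of one initial current. This gives

$$
U(t)=e^{-t/\tau_M}\big(\xi+\eta\,\theta(t)\big)+U'(t),\tag{3}
$$

where $\theta$ is smooth, $\dot\theta>0$, and $U'$ is independent of $(\xi,\eta)$.

Throughout, $c$ denotes a positive constant that may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm.

### B. Input statistics

We use the standard reduction of a sparse network to a tree [15]. The path of $x_i$ on $[0,T]$ depends only on the incoming neighborhood of depth $\lceil T/d\rceil$. By (2), its expected size is $N^{o(1)}$.

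Explore these neighborhoods for a fixed number of neurons. With probability tending to one, they contain at most $n=N^{1/4}$ vertices. The probability of meeting a vertex twice, or of failing to couple the binomial degrees to Poisson degrees, is $O(K^2n^2/N)\to0$. The neurons can therefore be coupled to the roots of independent trees, in which each vertex has a Poisson number, of mean $\kappa_lK$, of inputs from population $l$.

Let $x_k^K$, $S_k^K$ and $\nu_k^K(t)$ be the voltage, spike train and rate of such a root, with $\nu^K=0$ at negative times. At fixed $K$, spike counts have finite moments of all orders, by induction over the depth. We have $x_k^K=m_k^K+(U-\mu_k)+X_k^K$, where $X_k^K$ is a centered compound Poisson sum independent of $U$. Campbell's formulas give

$$
m_k^K=\mu_k+\sqrt K\sum_l\kappa_lJ_{kl}\,h_l*e_l,\qquad e_l(t)=\nu_l^K(t-d)-\bar\nu_l\quad(t\ge0),\tag{4}
$$

$$
\mathbb E\,X_k^K(s)X_k^K(t)=\sum_l\kappa_lJ_{kl}^2\,\mathbb E\big[(h_l*S_l^K)(s-d)\,(h_l*S_l^K)(t-d)\big].\tag{5}
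$$

The number of inputs is Poissonian here. No assumption is made about their spike trains.

### C. Neuron model

We use Rice's formulas for $n=1,2$ [16, Ch. 3]. Suppose that a Gaussian process has $C^1$ paths and nondegenerate values at $n$ distinct times. Then its upcrossings of zero have $n$-point intensity

$$
p_{x(t_1),\dots,x(t_n)}(0)\;\mathbb E\Big[\prod_i\dot x(t_i)^+\,\Big|\,x(t_1)=\dots=x(t_n)=0\Big].
$$

For a process with mean $m$ and covariance $C$, put

$$
\sigma^2(t)=C(t,t),\qquad Y=\frac{x-m}{\sigma},\qquad w=-\frac m\sigma,\qquad \lambda^2=\operatorname{Var}\dot Y,
$$

and let $\varrho$ be the covariance of $Y$. Since $Y(t)$ and $\dot Y(t)$ are independent, the rate is

$$
\nu=\lambda\,\varphi(w)\,G(-\dot w/\lambda),\qquad G(z)=\int(z+z')^+\varphi(z')\,dz'.\tag{6}
$$

Here $\varphi$ is the standard normal density, and $G$ is an increasing diffeomorphism from $\mathbb R$ to $(0,\infty)$. Thus $\nu\equiv\bar\nu$ is equivalent to

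$$
\dot w=-\lambda\,G^{-1}\Big(\frac{\bar\nu}{\lambda\varphi(w)}\Big).\tag{7}
$$

At finite $K$ the voltage is not Gaussian. Convergence of mean crossing numbers to Rice's formula is known for prescribed smooth shot noise [17]. We need a tail bound that can be used inside a feedback loop. It is proved in App. A.

**Lemma 1.** *Let $x=e^{-t/\tau_M}(\xi+\eta\theta)+X$ on $[0,t_1]\subset[0,T]$, where $X$ is continuous, piecewise $C^1$ and independent of $(\xi,\eta)$. Suppose that for some $A\ge1$ and all $s<t$,*

$$
\|X(t)\|_2+\|\dot X(t)\|_2\le A,\qquad \|\dot X(t)-\dot X(s)\|_2\le A\sqrt{t-s}+\beta(s)-\beta(t),
$$

*where $\beta\ge0$ is zero or a decaying exponential. Then the pair intensity of spikes at $s<t$ is at most $c(A^2+|\dot\beta(s)|)$, and*

$$
\mathbb P\big(S(0,t_1]\ge n\big)\le cA^2n^{-3}\ln n\qquad(n\ge2).
$$

*The constant depends on $T$, $\beta(0)$ and the ingredients of (3), but not on the decay rate of $\beta$.*

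### D. Membrane potential statistics

Let $\ell$ range over the functionals

$$
f\mapsto f(t),\qquad f\mapsto\dot f(t),\qquad f\mapsto\frac{\dot f(t)-\dot f(s)}{\sqrt{|t-s|}}.
$$

For functions and for kernels on a time interval, define $\|f\|=\sup_\ell|\ell f|$ and $\|C\|=\sup_{\ell,\ell'}|(\ell\otimes\ell')C|$. For families indexed by populations we take the maximum. A Gaussian process with $\|m\|+\|C\|<\infty$ has $C^1$ paths, by Kolmogorov's criterion.

For $s<t$ put $\tau=\min(t-s,1)$ and define $Z=(Z_1,\dots,Z_4)$ by

$$
Z_1f=f(t),\quad Z_2f=\frac{f(t)-f(s)}\tau,\quad Z_3f=\frac{\dot f(s)-Z_2f}{\sqrt\tau},\quad Z_4f=\frac{\dot f(t)-Z_2f}{\sqrt\tau}.
$$

Then $|Zf|\le c\|f\|$. We call a covariance *$A$-regular* if $\|C\|\le A$ and $\operatorname{Cov}(Zx)\ge A^{-1}\mathrm{Id}$ for all $s<t$. For a process of rate $\bar\nu$, write the pair intensity as $\bar\nu\Lambda(s,t)$. In these coordinates the powers of $\tau$ in Rice's formula cancel:

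$$
\bar\nu\Lambda(s,t)=\int_0^\infty\!\!\int_0^\infty z_3z_4\;p_{Z(Y-w)}(0,0,z_3,z_4)\,dz_3\,dz_4.\tag{8}
$$

Put $g_{kl}=\kappa_lJ_{kl}^2\bar\nu_l$ and

$$
C_k^0(s,t)=C_k^U(s,t)+\sum_lg_{kl}\int_0^\infty h_l(s-a)h_l(t-a)\,da,
$$

$$
Q_l[\Lambda](s,t)=\iint h_l(s-a)h_l(t-a')\Lambda(a,a')\,da\,da'.
$$

The kernel $C^0$ is the covariance that Poisson inputs of rates $\bar\nu_l$ would produce. Its version on $\mathbb R$ is obtained by replacing $C_k^U$ with $\alpha_{0,k}^2$ and integrating over the whole past. The following facts are proved in App. B.

**Lemma 2.**

*(a) For symmetric $\Lambda$,*

$$
\|Q_l[\Lambda]\|\le c\sup_s\int_{|t-s|\le1}|\Lambda(s,t)|\,dt+c\sup_{|t-s|>1}|\Lambda(s,t)|.
$$

*If $\Lambda$ vanishes unless $\max(s,t)$ lies in an interval of length $\omega$, then $\|Q_l[\Lambda]\|\le c\sqrt\omega\sup|\Lambda|$.*

*(b) On $A$-regular covariances, $\sigma$ and $\lambda$ are bounded away from zero and $\varrho$ is uniformly regular. The maps $C\mapsto\sigma$ and $C\mapsto\varrho$ are bounded and Lipschitz in $\|\cdot\|$. The map $C\mapsto\lambda$ is bounded and Lipschitz into the Hölder space $C^{1/2}$.*

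*(c) $C_k^0$ is regular, both on $[0,\infty)$ and on $\mathbb R$. Under $C_k^0$, uniformly as $\tau\to0$, the covariances between $(Z_1x,Z_2x)$ and $(Z_3x,Z_4x)$ tend to zero, and*

$$
\operatorname{Cov}(Z_3x,Z_4x)\to\Big(\sum_lg_{kl}b_l^2\Big)\Sigma_0,\qquad \Sigma_0=\begin{pmatrix}1/3&-1/6\\-1/6&1/3\end{pmatrix}.
$$

### E. The self-consistency equations and the stability condition

A *balanced solution* on $[0,T]$ is a family of Gaussian processes $x_k$ with $\|m_k\|+\|C_k\|<\infty$ whose upcrossings $S_k$ satisfy

$$
\begin{gathered}
\mathbb E\,S_k(dt)=\bar\nu_k\,dt,\qquad m_k(0)=\mu_k(0),\\
C_k(s,t)=C_k^U(s,t)+\sum_l\kappa_lJ_{kl}^2\,\mathbb E\big[(h_l*S_l)(s)\,(h_l*S_l)(t)\big].
\end{gathered}\tag{9}
$$

This is the Gauss–Rice analogue of the self-consistent scheme of [7]. Given $C$, equation (7) determines the means and (8) determines $\Lambda$. So (9) is the fixed point equation of

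$$
(\mathcal TC)_k=C_k^0+\sum_lg_{kl}Q_l[\Lambda_l].\tag{10}
$$

The form (9) shows that $\mathcal T$ maps covariances to covariances.

Let $\Gamma(t)$ be the diagonal matrix of the derivatives of the rates (6) with respect to $\dot m_k$, and let $B$ be the matrix of instantaneous couplings:

$$
\Gamma_k=\frac{\varphi(w_k)}{\sigma_k}\,G'(-\dot w_k/\lambda_k)>0,\qquad B_{kl}=\kappa_lJ_{kl}b_l.
$$

We call a solution *stable* if $B\Gamma(t)$ is Hurwitz at every time, meaning that all its eigenvalues have negative real part.

For one inhibitory population, stability is automatic. For an excitatory and an inhibitory population, it reads

$$
|J_{EI}|J_{IE}>J_{EE}|J_{II}|,\qquad \kappa_EJ_{EE}b_E\Gamma_E<\kappa_I|J_{II}|b_I\Gamma_I.
$$

The first inequality is one of the balance conditions of [3]. The second also involves the speed of the synapses.

## III. Results

### A. Convergence to the balanced state

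**Theorem 1.** *Consider the model of Sec. II A.*

*(a) A balanced solution exists on some interval $[0,T]$, and on any such interval there is at most one.*

*(b) Let $(x_k)$ be a stable balanced solution on $[0,T]$. There is $\omega_0>0$ such that the following holds in the limit (2) whenever $|\dot\mu(0)-\dot m(0)|\le\omega_0$. The empirical distribution of $(x_i,S_i)$ over population $k$ converges in probability to the law of $(x_k,S_k)$. Any fixed finite set of neurons becomes independent.*

Voltage paths carry the uniform topology, and spike trains carry the weak topology of measures on $[0,T]$. The proof is in Apps. C and D.

The mean initial currents enter $\dot\mu(0)$ but do not enter (9). The hypothesis on $\dot\mu(0)$ therefore holds on a nonempty open set of these currents. It says that the initial population rates are close to $\bar\nu$, within a tolerance independent of $K$. The network removes the mismatch on the time scale $K^{-1/2}$.

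### B. The self-consistent firing rate distribution

We now let the rates be small, setting

$$
\bar\nu_k=\varepsilon\hat\nu_k,\qquad J_{kl}=\hat J_{kl}/\sqrt\varepsilon,\qquad u=\sqrt{2\ln(1/\varepsilon)}.
$$

We keep $\hat\nu$, $\hat J$, $\kappa$, the kernels and the covariances of the initial data and thresholds fixed. Then $g$ and $C^0$ do not depend on $\varepsilon$. In other voltage units, the weights are fixed, the drive is proportional to $\varepsilon$, and the threshold spread scales with the voltage fluctuations.

Let $\varsigma_l(t)$ be the standard deviation of $\dot x(t)$ given $x(t)$ under $C_l^0$. We assume that

$$
\big(\kappa_l\hat J_{kl}b_l\hat\nu_l/\varsigma_l(t)\big)_{kl}\quad\text{is Hurwitz for all }t\in[0,\infty].\tag{11}
$$

This always holds for one inhibitory population. For an excitatory and an inhibitory population, it holds if $\hat J_{EE}$ is small enough and the other three weights are nonzero. We also assume that the initial mean voltages are subthreshold and approximately fit the balanced rates:

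$$
w_k(0)>0,\qquad \Big|\frac{\lambda_k(0)}{2\pi\bar\nu_k}e^{-w_k(0)^2/2}-1\Big|\le\frac1u.\tag{12}
$$

Both $w_k(0)$ and $\lambda_k(0)$ are determined by the initial law.

**Theorem 2.** *Assume (11) and (12), and let $\varepsilon$ be sufficiently small.*

*(a) There is a stable balanced solution on $[0,\infty)$. Theorem 1(b) holds for every $T$ with the same $\omega_0$.*

*(b) As $t\to\infty$, the mean and covariance of $x_k(t+\cdot)$ converge to those of a stationary Gaussian process, which does not depend on the initial voltages and currents. Its mean $\bar m_k$ is negative, and its covariance tends to some $\alpha_k^2>0$ at long lags. Its variance is $\alpha_k^2+\sigma_{V_k}^2$ with $\sigma_{V_k}>0$.*

*(c) Suppose that $|\dot\mu(0)-\dot m(0)|\le\omega_0$. Take the limit (2), and then let $T\to\infty$. The empirical distribution of the rates $S_i(0,T]/T$ in population $k$ converges to the density*

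$$
\rho(\nu)=\frac{\gamma\,e^{-\delta^2/2}}{\nu^{\max}\sqrt{-\pi\ln(\nu/\nu^{\max})}}\Big(\frac\nu{\nu^{\max}}\Big)^{\gamma^2-1}\cosh\Big(\gamma\delta\sqrt{-2\ln(\nu/\nu^{\max})}\Big)\tag{13}
$$

*on $(0,\nu^{\max})$. Here the index $k$ is dropped, $\gamma=\sigma_V/\alpha$, $\delta=-\bar m/\alpha$ and $\nu^{\max}=\sigma_{\dot V}/(2\pi\sigma_V)$, with $\sigma_{\dot V}^2$ the stationary variance of $\dot x$. The mean $\bar\nu$ and second moment $q$ of (13) satisfy*

$$
\begin{gathered}
\bar\nu=\frac{\nu^{\max}\sigma_V}{\sqrt{\alpha^2+\sigma_V^2}}\,e^{-\frac{\bar m^2}{2(\alpha^2+\sigma_V^2)}},\qquad
q=\frac{(\nu^{\max})^2\sigma_V}{\sqrt{2\alpha^2+\sigma_V^2}}\,e^{-\frac{\bar m^2}{2\alpha^2+\sigma_V^2}},\\
\alpha_k^2=\alpha_{0,k}^2+\sum_l\kappa_lJ_{kl}^2q_l.
\end{gathered}\tag{14}
$$

Formulas (13) and (14) are those of [3]. The theorem derives them from (1), with $\sigma_V$ and $\sigma_{\dot V}$ determined by (9).

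*Proof.* Let $\mathcal B$ be the set of families of covariances on $[0,\infty)$ with $\|C-C^0\|\le1/u$. It is complete, and by Lemma 2(c) it is uniformly regular for large $u$. We show that $\mathcal T$ contracts $\mathcal B$, keeping $w(0)$ at its prescribed value. Take $C,\tilde C\in\mathcal B$ and put $\Delta=\|C-\tilde C\|$. Constants in Steps 1–5 do not depend on $u$.

**Step 1: the distance to threshold.** With $w=u+v/u$, equation (7) becomes

$$
\dot v=uF(v,\lambda),\qquad \dot w=F(v,\lambda):=-\lambda\,G^{-1}\Big(\frac{\sqrt{2\pi}\,\hat\nu}\lambda\,e^{v+v^2/(2u^2)}\Big).
$$

By (12), $v(0)=O(1)$ and $F(v(0),\lambda(0))=O(1/u)$. Fix a large $v_0$. For large $u$ we have $F(-v_0,\lambda)>0>F(v_0,\lambda)$, so $|v|\le v_0$ at all times. On this range, $F$ has uniformly bounded derivatives and $\partial_vF\le-1/c$.

The differences $z$ considered next obey $\dot z=u(f_1z+f_2)$ with $f_1\le-1/c$. Hence

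$$
|z(t)|\le|z(0)|+c\min(1,ut)\sup_{[0,t]}|f_2|.\tag{15}
$$

For $z=v-v(0)$ we have $|f_2(t)|\le c(\sqrt t+1/u)$, so $|v(t)-v(0)|\le c\sqrt t$. For $z=v(\cdot+a)-v$ we have $|f_2|\le c\sqrt a$, so $v$ is bounded in $C^{1/2}$. For $z=v-\tilde v$ we have $|f_2|\le c\Delta$, so $|z|\le c\Delta$ and $|\dot z|\le cu\Delta$. Inserting these bounds into $\dot w=F(v,\lambda)$ gives

$$
\|w-u\|\le c,\qquad \sup|v-\tilde v|\le c\Delta,\qquad \|w-\tilde w\|\le cu\Delta.\tag{16}
$$

**Step 2: pairs of spikes.** Condition on $Y(t)=w(t)$ in (8), and write $Z'=(Z_2,Z_3,Z_4)$. Then

$$
\Lambda(s,t)=\frac{\varphi(w(t))}{\bar\nu}\int_0^\infty\!\!\int_0^\infty z_3z_4\,\varphi_\Sigma\big((0,z_3,z_4)-\mathbf a\big)\,dz_3\,dz_4.\tag{17}
$$

Here $\Sigma$ is the covariance of $Z'Y$ given $Y(t)$, and $\varphi_\Sigma$ is the centered normal density with that covariance. Since $Z'$ annihilates constants, the conditional mean is

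$$
\mathbf a=(a_2,a_3,a_4)=Z'\big[w(t)\varrho(\cdot,t)-w\big]=u\,Z'\varrho(\cdot,t)+O(1).
$$

Because $Y$ has unit variance,

$$
Z'\varrho(\cdot,t)=\Big(\frac{1-\varrho}\tau,\ \frac{\partial_s\varrho}{\sqrt\tau}-\frac{1-\varrho}{\tau^{3/2}},\ -\frac{1-\varrho}{\tau^{3/2}}\Big),\qquad\varrho=\varrho(s,t).\tag{18}
$$

We also have $1-\varrho=\frac12\tau^2\operatorname{Var}(Z_2Y)$ and $\partial_s\varrho=\tau\,\mathbb E[\dot Y(s)Z_2Y]$. Regularity therefore gives

$$
c^{-1}\mathrm{Id}\le\Sigma\le c\,\mathrm{Id},\qquad|\mathbf a|\le c(1+u\sqrt\tau),\qquad a_4\le c-u\sqrt\tau/c.
$$

These conditions define a convex set of parameters. On it, $\mathbf a$ has distance at least $u\sqrt\tau/c-c$ from the domain of integration. So the integral in (17) and its gradient in $(\mathbf a,\Sigma)$ are at most $ce^{-u^2\tau/c}$.

By (16) and Lemma 2(b), $|\mathbf a-\tilde{\mathbf a}|\le cu\Delta$ and $|\Sigma-\tilde\Sigma|\le c\Delta$. The prefactor in (17) is a bounded Lipschitz function of $v(t)$. Consequently,

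$$
0\le\Lambda\le c\,e^{-u^2\tau/c},\qquad|\Lambda-\tilde\Lambda|\le c\,u\,e^{-u^2\tau/c}\,\Delta.\tag{19}
$$

**Step 3: the fixed point.** Lemma 2(a) turns (19) into

$$
\|\mathcal TC-C^0\|\le c/u^2,\qquad\|\mathcal TC-\mathcal T\tilde C\|\le c\Delta/u.
$$

For large $u$, the map $\mathcal T$ thus has a unique fixed point in $\mathcal B$. This is a balanced solution on $[0,\infty)$.

**Step 4: relaxation and stability.** Steps 1–3 also apply on $\mathbb R$. There the equation for $v$ has exactly one solution with $|v|\le v_0$, because solutions approach each other exponentially. The bound (15) is replaced by $\sup|z|\le c\sup|f_2|$. The unique fixed point on $\mathbb R$ is invariant under time shifts, so it is stationary.

Shift the solution on $[0,\infty)$ by times $t_n\to\infty$. By the Arzelà–Ascoli theorem, $v$, $C$, $\partial_sC$ and $\partial_s\partial_tC$ converge locally uniformly along a subsequence. The limit lies in the corresponding ball on $\mathbb R$. It satisfies (7), and by (19) and dominated convergence it is a fixed point of (10). It is therefore the stationary solution. In particular, the laws of $(x_k(t),\dot x_k(t))$ are continuous on $[0,\infty]$.

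By (16) and $|w-u|\le v_0/u$, we have $|\dot w|\le c/(ua)+c\sqrt a$ for every $a>0$. Thus $\sup|\dot w|\to0$ as $\varepsilon\to0$. Since $\sigma\lambda$ is the standard deviation of $\dot x$ given $x$, equation (6) yields, uniformly in time,

$$
\Gamma_l(t)=\big(\sqrt{\pi/2}+o(1)\big)\,\bar\nu_l/\varsigma_l(t).
$$

By (11), $B\Gamma(t)$ is Hurwitz on $[0,\infty]$. The tolerance $\omega_0$ constructed in App. D depends only on this compact family of one-time laws and on $B$. This proves (a).

**Step 5: long lags.** Let $s\to\infty$ and $t-s\to\infty$. Let $\Theta$ be the largest, over populations, of $\limsup\Lambda_k-\liminf\Lambda_k$ in this limit. Let $M_k(s,t)$ be the cross-covariance of $(x_k,\dot x_k)(s)$ with $(x_k,\dot x_k)(t)$.

Since $h_l$ and $\dot h_l$ are integrable, (10) shows that any two limit points of $M_k$ differ by at most $c\Theta$. The one-time laws converge, so the limit of $\Lambda_k$ along a sequence is determined by that of $M_k$. The gradient bound of Step 2 with $\tau=1$ now gives $\Theta\le cue^{-u^2/c}\Theta$. Hence $\Theta=0$.

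Write $q_k=\bar\nu_k\lim\Lambda_k$, which is positive by (17). Using $\int h_l=1$ and $\int\dot h_l=0$ in (10), we obtain $M_k\to\operatorname{diag}(\alpha_k^2,0)$, with $\alpha_k^2$ as in (14). Regularity gives $2\sigma_V^2=\lim\operatorname{Var}(x(t)-x(s))>0$. This proves (b).

**Step 6: time averages.** By Step 5, the averages $T^{-1}\int_0^T(x-m)$ are Cauchy in $L^2$. Their limit $\zeta$ is centered with variance $\alpha^2$, and it is jointly Gaussian with $x$. As $t\to\infty$, $\operatorname{Cov}(x(t),\zeta)\to\alpha^2$ and $\operatorname{Cov}(\dot x(t),\zeta)\to0$. The Rice rate conditional on $\zeta$ therefore converges to

$$
\nu(\zeta)=\nu^{\max}e^{-(\bar m+\zeta)^2/(2\sigma_V^2)}.
$$

For large $t$, this conditional rate is at most $c(1+|\zeta|)$. With $\nu_T=S(0,T]/T$, it follows that $\mathbb E[\nu_T\nu(\zeta)]\to\mathbb E\,\nu(\zeta)^2$.

In the limit of Step 5, the states at the two times are conditionally independent given a common offset distributed as $\zeta$. Rice's formula then gives $q=\mathbb E\,\nu(\zeta)^2$. Since $\Lambda$ is bounded, $\mathbb E\,\nu_T^2\to q$. Together these limits show that $\nu_T\to\nu(\zeta)$ in $L^2$.

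As in [3], changing variables on the two branches of $\nu(\zeta)$ gives (13), and Gaussian integration gives its moments. Theorem 1(b) transfers the result to the network. ∎

### C. The error of the Poisson approximation

In [3], equations (14) are closed with the Poisson values

$$
\sigma_{V_k,\rm P}^2=\sum_lg_{kl}\int h_l^2,\qquad\sigma_{\dot V_k,\rm P}^2=\sum_lg_{kl}\int\dot h_l^2.
$$

These neglect repeated crossings within a time of order $u^{-2}$. Define

$$
H_k=\frac{\big(\alpha_{0,k}^2+\sigma_{V_k,\rm P}^2\big)\big(\sum_lg_{kl}b_l^2\big)^2}{2\sqrt3\,\pi\,\sigma_{\dot V_k,\rm P}^6}.
$$

**Theorem 3.** *Under the assumptions of Theorem 2, as $\varepsilon\to0$,*

$$
\sigma_{V_k}^2=\sum_lg_{kl}\Big(1+\frac{H_l+o(1)}{2\ln(1/\varepsilon)}\Big)\int h_l^2.\tag{20}
$$

*The same holds for $\sigma_{\dot V_k}^2$ with $\dot h_l$ in place of $h_l$.*

*For one inhibitory population, let $q_{\rm P}$ solve (14) with the Poisson values, on a branch on which $\alpha$ stays bounded. Such a branch exists. With $\chi_0=\alpha_0^2/(\alpha_0^2+\sigma_{V,\rm P}^2)$,*

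$$
\lim_{\varepsilon\to0}\frac q{q_{\rm P}}=\exp\Big(-\frac{H\chi_0(1-\chi_0)}{(1+\chi_0)^2}\Big).\tag{21}
$$

*For a single synaptic time constant $\tau_I$,*

$$
H(1-\chi_0)=\frac{2(\tau_I+\tau_M)^2}{\sqrt3\,\pi\,\tau_I\tau_M}.
$$

For example, take $\tau_M=20$ ms, $\tau_I=2$ ms and $\alpha_0=\sigma_{V,\rm P}$. The limit (21) is then about $0.37$.

*Proof.* Consider the stationary solution for population $k$. Let $\lambda$ denote its limiting value as $\varepsilon\to0$, and put $D=\sum_lg_{kl}b_l^2/(\alpha_{0,k}^2+\sigma_{V_k,\rm P}^2)$. Parametrize the lag by $\tau=4Da^2/(3\lambda^4u^2)$, with $a>0$ fixed. By (18) and Lemma 2(c),

$$
\mathbf a\to\sqrt{D/3}\,(0,a,-a),\qquad\Sigma\to\lambda^2\oplus D\Sigma_0,\qquad\varphi(w)/\bar\nu\to\sqrt{2\pi}/\lambda.
$$

Let $y_1,y_2$ be standard normal variables with correlation $1/2$. Then (17) gives

$$
\Lambda\to\frac D{3\lambda^2}\,\mathbb E\big[(a-y_1)^+(y_2-a)^+\big].
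$$

The expectation is even in $a$. By (19) and dominated convergence,

$$
u^2\int_{-1}^1\Lambda(0,t)\,dt\to\frac{8D^2}{9\lambda^6}\;\mathbb E\Big[\mathbf 1_{y_1<y_2}\int_{y_1}^{y_2}|a|(a-y_1)(y_2-a)\,da\Big].
$$

Write $y_{1,2}=R\cos(\vartheta\pm\pi/6)$, where $\vartheta$ is uniform and independent of $R$, and $\mathbb ER^4=8$. Then $y_1<y_2$ exactly when $\vartheta\in(0,\pi)$. Put $\psi=\frac{\sqrt3}{12}\sin^3\cos$. On the three thirds of $(0,\pi)$, the inner integral equals $R^4$ times

$$
\psi(\vartheta),\qquad\psi(\vartheta-\pi/3)+\psi(2\pi/3-\vartheta),\qquad\psi(\pi-\vartheta).
$$

Since $\int_0^{\pi/3}\psi=3\sqrt3/256$, the expectation is $3\sqrt3/(16\pi)$. The limit is therefore $D^2/(2\sqrt3\pi\lambda^6)=H_k$. By (19), this mass concentrates at lag zero, and $\Lambda=O(e^{-u^2/c})$ at lags above one. Substitution into (10) proves (20) and its analogue for $\sigma_{\dot V}^2$.

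For one population, put $\chi=\alpha^2/(\alpha^2+\sigma_V^2)$. Equations (14) become

$$
w^2=2\ln\frac{\nu^{\max}\sqrt{1-\chi}}{\bar\nu},\qquad q=\frac{\bar\nu^2}{\sqrt{1-\chi^2}}\exp\frac{w^2\chi}{1+\chi},\qquad\alpha^2=\alpha_0^2+\frac{gq}{\bar\nu}.
$$

For bounded $\alpha$, we have $w^2=u^2+O(1)$, and $\chi/(1+\chi)$ stays below $1/2$ by a fixed margin. Hence $q/\bar\nu=O(e^{-u^2/c})$. The intermediate value theorem on $\alpha^2\in[\alpha_0^2,\alpha_0^2+1]$ gives the Poisson branch.

In both theories, $\alpha^2=\alpha_0^2+o(u^{-2})$. By (20),

$$
u^2(\chi-\chi_{\rm P})\to-H\chi_0(1-\chi_0),\qquad w^2-w_{\rm P}^2\to0.
$$

This proves (21). For a single time constant, insert $b=1/(\tau_I\tau_M)$, $\int h^2=1/(2(\tau_I+\tau_M))$ and $\int\dot h^2=b\int h^2$. ∎

## IV. Discussion

We have derived a fluctuation-driven balanced state from the equations of a deterministic spiking network. Independence of neurons, Gaussian inputs and the cancellation of the mean currents at positive times are all conclusions of Theorem 1. In the regime of Theorem 2, the initial voltages and currents are forgotten, so the temporal fluctuations that remain are generated by the network.

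The results also separate the exact part of [3] from the approximate part. In our low-rate regime, the family of distributions (13) and the moment equations (14) are exact. The Poisson values of the temporal variances have a relative error of order $1/\ln(1/\varepsilon)$. With heterogeneous thresholds, the second moment amplifies this error by a factor of order $\ln(1/\varepsilon)$, which leaves the finite discrepancy (21).

Several restrictions remain. The delay is positive, although it may be arbitrarily small. Condition (2) requires $N$ to be superexponential in $K$, and the long-time limit is taken after the large-network limit. The initial data are Gaussian and near balance, and we have not quantified how small $\varepsilon$ must be. At higher rates we prove convergence only on intervals that carry a stable balanced solution. Neurons with a reset would require replacements for both (6) and Lemma 1.

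## Appendices

### A. Spike count bounds: proof of Lemma 1

Condition on $X$ and put $W=\dot\theta^{-1}\frac d{dt}(e^{t/\tau_M}X)$. The zeros of $x$ are those of $\xi+\eta\theta+e^{t/\tau_M}X$, whose derivative is $\dot\theta(\eta+W)$. Since $\xi$ has a density, Sard's theorem shows that almost surely all zeros are transversal and avoid the kinks and endpoints. Spikes are then the zeros with $\eta+W>0$.

Prescribing zeros at $s\ne t$ determines $(\xi,\eta)=(\xi_{st},\eta_{st})$. Here $-\eta_{st}$ is the average of $W$ between $s$ and $t$ with respect to $d\theta$. Let $p_0$ be the density of $(\xi,\eta)$. As in the usual proof of Rice's formula [16], we apply the area formula, here to $(s,t)\mapsto(\xi_{st},\eta_{st})$. The pair intensity of zeros is

$$
\frac{\dot\theta(s)\dot\theta(t)}{|\theta(t)-\theta(s)|}\;\mathbb E\Big[p_0(\xi_{st},\eta_{st})\,|W(s)+\eta_{st}|\,|W(t)+\eta_{st}|\Big].\tag{A1}
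$$

To count only pairs with a given property, one inserts its indicator. For spikes, the absolute values become positive parts.

The hypotheses give

$$
\|W(t)-W(s)\|_2\le c\big(A\sqrt{t-s}+\beta(s)-\beta(t)\big).
$$

The same bound holds for the two slope factors in (A1). Since $(\beta(s)-\beta(t))^2\le\beta(0)|\dot\beta(s)|(t-s)$, the first claim follows.

For the tail, define on $[0,t_1]$

$$
\Omega_r(s)=\int_{|s'-s|\le r}\frac{|W(s')-W(s)|}{|s'-s|}\,ds'.
$$

We have $\int(\beta(s)-\beta(s+a))^2ds\le\beta(0)^2a$. Minkowski's inequality therefore gives

$$
\int\mathbb E\,\Omega_r(s)^2\,ds\le cA^2r.
$$

If $s$ is a zero and another zero lies within distance $r$, then $-\eta$ is an average of $W$ between the two. Hence $|W(s)+\eta|\le c\,\Omega_r(s)$.

It suffices to treat $n\ge8$. Put $r=4T/n$, and call a zero *crowded* if another zero lies within distance $r$. Fewer than $n/4$ gaps can exceed $r$. So if there are at least $n$ zeros, there are at least $n^2/8$ ordered pairs of crowded zeros.

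For such a pair, the slope factors in (A1) are at most $c\,\Omega_{r\wedge|t-s|}(s)$ and $c\,\Omega_{r\wedge|t-s|}(t)$. Bounding their product by the sum of their squares gives

$$
n^2\,\mathbb P\big(S(0,t_1]\ge n\big)\le cA^2\int_0^T\frac{r\wedge a}a\,da\le cA^2\,\frac{\ln n}n.\qquad∎
$$

### B. Covariance of the membrane potential: proof of Lemma 2

(a) Put $h^\ell(a)=\ell\,h_l(\cdot-a)$. For $0<t-s\le1$,

$$
|\dot h_l(t-a)-\dot h_l(s-a)|\le c\,\mathbf 1_{s<a\le t}+c(t-s)e^{-(t-a)/c}\,\mathbf 1_{a\le t}.\tag{B1}
$$

Hence the functions $h^\ell$ are uniformly bounded in $L^1$ and $L^2$. In $\iint h^\ell(a)h^{\ell'}(a')\Lambda(a,a')$, use Schur's test on $|a-a'|\le1$ and the $L^1$ bounds elsewhere. For the second claim, Cauchy–Schwarz bounds the integral of $|h^\ell|$ over the short interval by $c\sqrt\omega$.

(b) Letting $s\to t$ in the definition of regularity gives $\operatorname{Cov}(x(t),\dot x(t))\ge A^{-1}\mathrm{Id}$. This bounds $\sigma$ and $\lambda$ from below.

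By the product rule, $\|f_1f_2\|\le c\|f_1\|\|f_2\|$, and the same bound holds for multiplying a kernel by a function of either variable. The diagonal $C(t,t)$ has norm at most $c\|C\|$, and the diagonal of $\partial_s\partial_tC$ has $C^{1/2}$ norm at most $c\|C\|$. The boundedness and Lipschitz claims follow by composition with smooth functions.

The product rule also shows that $Z(f_1f_2)$ is obtained from $Zf_2$ by a matrix of norm at most $c\|f_1\|$. Applying this with $f_1=\sigma$ and $f_2=Y$ shows that $\varrho$ is regular.

(c) The kernel $C_k^0$ is the covariance of $U$ plus independent white noises filtered by $\sqrt{g_{kl}}\,h_l$. Its norm is finite by the $L^2$ bounds in (a).

As $\tau\to0$, the filters of $Z_3$ and $Z_4$ agree, up to $o(1)$ in $L^2$, with

$$
-b_l\tau^{-3/2}(t-a)\mathbf 1_{s<a<t}\qquad\text{and}\qquad b_l\tau^{-3/2}(a-s)\mathbf 1_{s<a<t}.
$$

The Gram matrix of these two functions is $b_l^2\Sigma_0$. The filters of $Z_3$ and $Z_4$ have $L^1$ norm $O(\sqrt\tau)$, those of $Z_1$ and $Z_2$ are bounded, and $U$ is smooth. This proves the limits.

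For regularity, note that $(x(s),\dot x(s),Z_3x,Z_4x)$ and $Zx$ are related by uniformly bounded matrices in both directions. The first pair is uniformly nondegenerate, by (3) for $0\le s\le1$ and by the noise otherwise. The noise in $[t-\tau,t]$ is independent of this pair. Its contribution to $\operatorname{Cov}(Z_3x,Z_4x)$ depends continuously on $\tau\in(0,1]$. It is positive definite, because $h_l$ and $\dot h_l$ are linearly independent on $(0,\tau)$, and its limit at $\tau=0$ is positive definite too. The four variables are therefore uniformly nondegenerate. ∎

### C. Balanced solutions: proof of Theorem 1(a)

*Every solution is regular.* By (9), $x_k$ has the law of $U$ plus an independent Gaussian process of finite norm. Lemma 1 with $\beta=0$ shows that $\Lambda$ is bounded. Thus $Q_l[\Lambda_l]$ contributes $O(\sqrt\tau)$ to every covariance involving $Z_3$ or $Z_4$. Together with Lemma 2(c) and (3), this gives uniform nondegeneracy for small $\tau$.

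By compactness, it remains to show that no nontrivial combination

$$
c_1x_k(s)+c_2\dot x_k(s)+c_3x_k(t)+c_4\dot x_k(t),\qquad s<t,
$$

has zero variance. Suppose that one does, and choose $l$ with $J_{kl}\ne0$. By (9), $\int f\,dS_l=0$ almost surely, where $f(a)$ is the same combination applied to $h_l(\cdot-a)$. On $(s,t)$ we have $f(a)=c_3h_l(t-a)+c_4\dot h_l(t-a)$.

With positive probability, $S_l$ consists of a single spike in any prescribed subinterval. To see this, take $\eta$ so large that $\eta+W>0$ throughout, and use $\xi$ to place the zero. Hence $f=0$ on $(s,t)$, which forces $c_3=c_4=0$. Then (3) forces $c_1=c_2=0$.

*Uniqueness.* For two solutions, Lemma 2(b) and Gronwall's inequality in (7) give $\|w-\tilde w\|\le c\|C-\tilde C\|$. The integral (8) is smooth in the mean and covariance of a nondegenerate Gaussian vector. So $\sup|\Lambda-\tilde\Lambda|\le c\|C-\tilde C\|$, with the same constant on every initial interval.

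If the solutions agree on $[0,t_0]$, then Lemma 2(a) gives $\|C-\tilde C\|\le c\sqrt\omega\,\|C-\tilde C\|$ on $[0,t_0+\omega]$. For a fixed small $\omega$ they agree there as well. Iterating from $t_0=0$ proves uniqueness.

*Existence.* On a small ball of covariances around $C^0$, equation (7) is solvable for a uniform short time. The same estimates show that $\Lambda$ is bounded and Lipschitz on this ball. By Lemma 2(a) with $\omega=T$, the map $\mathcal T$ sends the ball into itself and contracts it when $T$ is small. ∎

### D. Convergence of the network: proof of Theorem 1(b)

By Sec. II B, it suffices to prove that $(x_k^K,S_k^K)$ converges in law to $(x_k,S_k)$. Asymptotic independence then follows from the coupling to trees. Independence of pairs makes the variance of bounded empirical averages tend to zero.

We treat $y=\dot m^K$ as a fast variable, following Tikhonov's method [18]. A Hurwitz condition plays the same role in [11,12]. The additional difficulty here is that the regularity in time of the fast equation depends on the spike trains it produces.

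**Step 1: a stopping time.** Let $R_{k,t}(z,v)$ be the Rice rate of $U-\mu_k$ when the value $z$ and the slope $v$ are added at time $t$. By (6), it is a Gaussian function of $z$ times $G$ of a linear function of $(z,v)$, with coefficients smooth in $t$. Thus $\partial_vR$ is bounded and Lipschitz, and $|\partial_tR|+|\partial_zR|\le c(1+|v|)$. Conditioning on $X^K$ gives

$$
\nu_k^K(t)=\Phi_k^K(t,y_k(t)),\qquad\Phi_k^K(t,v)=\mathbb E\,R_{k,t}\big(m_k^K(t)+X_k^K(t),\,v+\dot X_k^K(t)\big).
$$

Let $\Phi_k$ be the corresponding function for the balanced solution. It is the rate (6) with $\dot m_k$ replaced by $v$. We have $\Phi_k(t,\dot m_k)=\bar\nu_k$, $\partial_v\Phi_k>0$ and $\Phi^K(0,\cdot)=\Phi(0,\cdot)$.

Solve the Lyapunov equation for $B\Gamma(t)$, and rescale and smooth the solution. This gives constants $c_0\ge1$ and $\omega_1\in(0,1]$, and symmetric $C^1$ matrices $\mathrm{Id}\le P(t)\le c_0^2\,\mathrm{Id}$, such that

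$$
P(t)B\Gamma'+(B\Gamma')^\top P(t)\le-2\,\mathrm{Id}\tag{D1}
$$

whenever $\Gamma'=\operatorname{diag}(\partial_v\Phi_k(t,v_k))$ and $|v_k-\dot m_k(t)|\le\omega_1$. The constants $c_0$ and $\omega_1$ can be chosen uniformly over any compact family of nondegenerate, stable one-time laws. Set $\omega_0=\omega_1/(4c_0)$.

Let $T_K\le T$ be the largest time up to which the following hold for all $k$:

(i) $\mathbb E\,S_k^K(0,t]^2\le1+\mathbb E\,S_k(0,T]^2$;

(ii) $|y(t)-\dot m(t)|\le\omega_1$;

(iii) $|\Phi_k^K-\Phi_k|+|\partial_v\Phi_k^K-\partial_v\Phi_k|\le\omega_2$ at $(t,v)$, for all $|v|\le1+\sup|\dot m|$.

The left sides are continuous in $t$, and the inequalities are strict at $t=0$. Choose $\omega_2$ so small that, up to $T_K$, the following statements hold:

- $\partial_v\Phi_k^K\ge1/c$ on the range in (iii).
- The equations $\Phi_k^K(t,y_k^*)=\bar\nu_k$ have a solution with $|y^*-\dot m|\le\omega_1/4$.
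- Inequality (D1) holds with right side $-\mathrm{Id}$ after the entries of $\Gamma'$ are changed by at most $\omega_2$.

Note that $y^*(0)=\dot m(0)$ and $y(0)=\dot\mu(0)$.

**Step 2: the fast equation.** Work on $[0,T_K]$. There $\nu^K$, $\|X^K(t)\|_2$ and $\|\dot X^K(t)\|_2$ are bounded, by (i)–(iii) and (5). Put $E_l(t)=\sqrt K\int_0^te_l$. Differentiating (4) and integrating by parts gives

$$
y_k-\dot\mu_k=\sum_l\kappa_lJ_{kl}\big(b_lE_l+\ddot h_l*E_l\big).
$$

The left side is bounded and $J$ is invertible. By Gronwall's inequality, the $E_l$ are bounded. One more differentiation gives

$$
\dot y=\sqrt K\,Be+O(1),\qquad\text{so that}\quad|\dot y|\le c\sqrt K.\tag{D2}
$$

**Step 3: regularity uniform in $K$.** Define

$$
L(t)^2=1+\sup_{k,\ I\subset[0,t]}\frac{\mathbb E\,S_k^K(I)^2}{|I|},
$$

where $I$ ranges over intervals, and set $L(t)=1$ for $t\le0$. Fix $t_1\le T_K$ and suppose that $L=L(t_1-d)$ is finite. We work on $[0,t_1]$, with constants independent of $K$, $t_1$ and $L$.

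By (5), (B1) and (i),

$$
\|\dot X^K(t)-\dot X^K(s)\|_2\le cL\sqrt{|t-s|}.\tag{D3}
$$

The bounds on $R$ then show that $\Phi^K$, $\partial_v\Phi^K$ and $y^*$ are Hölder-$\frac12$ in time, with constant $cL$. Extend $y^*$ as a constant to negative times, and let $\tilde y(t)$ be its average over $[t-K^{-1/2},t]$. Then

$$
|\tilde y-y^*|\le cLK^{-1/4},\qquad|\dot{\tilde y}|\le cLK^{1/4}.
$$

For $t\ge d$, the mean value theorem gives $e(t)=\Gamma^K(t)\,(y-y^*)(t-d)$. The diagonal matrix $\Gamma^K(t)$ is within $\omega_2$ of a matrix admitted in (D1) at time $t-d$. Since $d\le1/K$, we also have $|y(t)-y(t-d)|\le cK^{-1/2}$. So $z=y-\tilde y$ satisfies

$$
\dot z=\sqrt K\,B\Gamma^K(t)\,z+O(LK^{1/4}).
$$

Use $z^\top P(t-d)z$ as a Lyapunov function. For $K$ above a bound independent of $L$, we obtain

$$
|y(t)-y^*(t)|\le2c_0\omega_0\,e^{-\sqrt Kt/c_1}+cLK^{-1/4}\tag{D4}
$$

with a constant $c_1$. On $[0,d]$, this bound follows directly from (D2).

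Inserting (D4) into (D2) gives $|\dot y|\le c\sqrt Ke^{-\sqrt Kt/c_1}+cLK^{1/4}$. For $0<t-s\le K^{-1/2}$, we integrate this bound. For larger $t-s$, we use (D4) and the Hölder bound on $y^*$. In both cases,

$$
|y(t)-y(s)|\le cL\sqrt{t-s}+\beta(s)-\beta(t),\qquad\beta(t)=c\,e^{-\sqrt Kt/c_1}.\tag{D5}
$$

By (D3) and (D5), Lemma 1 applies to $x^K$ with $A=cL$. Integrating its bound on the pair intensity gives

$$
\mathbb E\,S_k^K(I)^2\le c|I|+cL^2|I|^2.
$$

We use this for $|I|\le1/(2c)$ and use (i) for longer intervals. The result is

$$
L(t_1)^2\le c+\tfrac12L(t_1-d)^2.
$$

Induction in steps of length $d$ yields $L(T_K)\le c$. Thus (D3)–(D5) hold on $[0,T_K]$ with bounded $L$. The tail bound of Lemma 1 now gives

$$
\mathbb E\,S_k^K(0,T_K]^{5/2}\le c.\tag{D6}
$$

**Step 4: identification of the limit.** Take a subsequence along which $T_K\to T_\infty$, and let $0<T'<T_\infty$. By (D3) and (D5), there is a further subsequence along which:

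- $m^K$ converges uniformly on $[0,T']$;
- $y$ converges locally uniformly on $(0,T']$;
- the covariances of $(X^K,\dot X^K)$ converge uniformly.

The limiting mean and covariance have finite norm.

Any finite linear combination of values of $X^K$ and $\dot X^K$ has logarithmic characteristic function of the form

$$
\sum_l\kappa_lK\;\mathbb E\Big[e^{i\Xi_l/\sqrt K}-1-i\Xi_l/\sqrt K\Big],\qquad|\Xi_l|\le c\,S_l^K(0,T'].
$$

By (D6), this equals $-\frac12\sum_l\kappa_l\mathbb E\,\Xi_l^2+O(K^{-1/4})$. The finite-dimensional distributions therefore converge to those of a Gaussian process and its derivative. Second moments converge too, so expectations of continuous functions of at most quadratic growth converge.

In particular, $\Phi^K$, $\partial_v\Phi^K$ and the pair intensity of spikes from (A1) converge at positive times to those of the Gaussian limit. By (D4), $\nu_k^K(t)\to\bar\nu_k$ for $t>0$, so the limit has rate $\bar\nu_k$.

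For each $a>0$, the pair intensities are uniformly bounded on $[a,T']^2$, by Lemma 1. Also, $\mathbb E\,S^K(0,a]^2\le ca$. Dominated convergence, followed by $a\to0$, lets us pass to the limit in (5) and in the second moments of spike counts. The limit therefore solves (9). By Theorem 1(a), it is the given balanced solution.

**Step 5: removal of the stopping time.** By (D4), on $[0,T_K]$ we have $|y-\dot m|\le\frac34\omega_1+cK^{-1/4}$. So (ii) is strict at $T_K$ for large $K$.

By Step 3, the left sides of (i) and (iii) are equicontinuous on $[0,T_K]$. By Step 4, they converge to $\mathbb E\,S_k(0,t]^2$ and to zero for $t<T_\infty$, and they have these values at $t=0$. The convergence in (iii) is uniform in $v$, because $\partial_vR$ is bounded and Lipschitz. Hence (i) and (iii) are also strict at $T_K$ for large $K$, which forces $T_K=T$.

Since the subsequence was arbitrary, $T_K=T$ for all large $K$, and the convergence in Step 4 holds along the full sequence.

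**Step 6: paths and spikes.** The bound $\mathbb E\int_0^T(\dot x^K)^2\le c$ gives tightness in $C[0,T]$. Hence $x_k^K\to x_k$ in law. By Skorokhod's representation theorem, we may assume almost sure uniform convergence.

The limit has finitely many zeros, all transversal and interior. Any neighborhood of one of its upcrossings therefore eventually contains a spike of $x_k^K$. Thus $(S_k(0,T]-S_k^K(0,T])^+\to0$ almost surely, and also in $L^1$ by dominated convergence.

The expected counts converge to $\bar\nu_kT$, so $\mathbb E|S_k^K(0,T]-S_k(0,T]|\to0$. With probability tending to one, $x_k^K$ thus has exactly one spike near each spike of $x_k$ and no others. This proves the joint convergence of voltages and spike trains. ∎
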